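# A Short Proof of Forward Invariance for Robust Control Barrier Functions under High Relative Degree and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the safety theorem of Breeden and Panagou for the barrier obtained by maximizing a constraint function along an evading maneuver, under input constraints and bounded matched disturbances. The proof surrounds the trajectory with a shrinking ball and examines one smooth function at the first contact with the boundary. Neither the maximum nor its maximizer is differentiated. All conclusions are recovered under the original assumptions together with three conditions that the original paper invokes outside the theorem statement: a disturbance margin in every input direction, locally bounded maximizing times, and a nonzero constraint gradient on the constraint boundary. Counterexamples show that the statement is false if any one of these is omitted. The same lemma yields that paper's two relative-degree 2 theorems when the barrier gradient is nonzero on the boundary.

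## 1 Introduction

This paper simplifies the safety analysis of the Robust Control Barrier Functions (RCBFs) of Breeden and Panagou [1]. When inputs are bounded and a constraint $h\le0$ has high relative degree, some states that satisfy the constraint cannot avoid violating it later. The most general remedy in [1] fixes an evading maneuver and lets $H$ be the largest future value of $h$ along that maneuver. The theorem of [1, Sec. 3.3], which we call the *main theorem*, asserts that one affine condition on the input is always feasible on $\{H\le0\}$ and keeps this set forward invariant despite matched disturbances.

The difficulty is that $H$ is nonsmooth. The proof in [1] computes flow sensitivities, argues that $H$ is absolutely continuous along trajectories, and differentiates $H$ through three cases for the motion of the maximizer. It then bounds the derivative and applies a comparison lemma. We show that $H$ need not be differentiated at all.

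Several papers study related barriers, beginning with [2–4]. The work in [5] observes that the prediction for a fixed absolute time is constant along the maneuver. We use this identity, although [5] imposes an input condition for every prediction time. The work in [6] reads the undisturbed barrier inequality off a Hamilton–Jacobi equation, but its invariance step uses the theory for continuously differentiable barriers. The closest invariance result is [7, Thm. 1], for autonomous systems with a compact family of constraints. It assumes a direction that points inward for all active constraints at once. Its proof builds a smooth inward field by a partition of unity, perturbs the dynamics, and estimates all nearly active constraints uniformly. Finally, [8, Lem. 1] uses a single active function, but treats finite unions and requires its inequality outside the set.

Our argument uses the touching-ball idea of Bony [9] (see also [10]), with the ball placed inside the safe region. An inner ball that touches any one active constraint determines that constraint's normal. No common inward direction or perturbed dynamics is then needed. We prove this step in full, and the only outside result used is Grönwall's inequality.

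The main theorem is false under its printed hypotheses alone, so we make explicit three conditions that [1] invokes elsewhere. The paper contributes:

1. a short proof of the main theorem, assuming a full disturbance margin for feasibility, and locally bounded maximizers and $\nabla h\neq0$ on $\{h=0\}$ for invariance (Section 3.2);
2. a proof of [1, Thms. 9–10] from the same lemma, assuming a nonzero barrier gradient on the boundary (Section 3.1); and
3. counterexamples showing that none of these conditions can be omitted (Section 4).

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal D=[t_0,\infty)$. Open and closed sets are relative to $\mathcal D\times\mathbb R^n$. The norm is Euclidean, and $\nabla$ is the row gradient in $x$. For dynamics $\dot x=F$, write $\dot V=\partial_tV+\nabla V F$. The class $\mathcal K$ consists of the strictly increasing $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\alpha(0)=0$.

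Call a map *regular* if it is piecewise continuous in $t$ and locally Lipschitz in $x$. As usual, this means that its jump times are locally finite and its Lipschitz constants are uniform on compact sets. Let $\mathcal J$ consist of $t_0$ and the jump times of the maps under discussion.

### 2.2 Model and Problem

As in [1], the system is

$$\dot x=f(t,x)+g(t,x)(u+w_u)+w_x,\qquad u\in\mathcal U, \tag{1}$$

where $f,g$ are regular and $\mathcal U\subset\mathbb R^m$ is compact. The disturbances are continuous in time, with $\|w_u\|\le w_{u,\max}$ and $\|w_x\|\le w_{x,\max}$. Solutions are assumed to exist on $\mathcal D$.

The constraint function $h\in\mathcal C^1$ has relative degree at least 2, so $\nabla h\,g\equiv0$. Given a function $H$, define

$$\mathcal T=\{(t,x)\mid h\le0\},\qquad \mathcal T_H=\{(t,x)\mid H\le0\},\qquad \mathcal T_H^{\rm res}=\mathcal T\cap\mathcal T_H .$$

A control law renders such a set *forward invariant* if, for all allowable disturbances, $(t,x(t))$ stays in the set whenever it starts there.

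### 2.3 Mathematical Background

Let $F$ be regular and let $x$ solve $\dot x=F(t,x)$ on $[a,b]$. By Grönwall's inequality, applied forward and backward in time, there are $\delta_0,C>0$ with the following property. Any solution $\tilde x$ starting within $\delta_0$ of $x(a')$ at a time $a'\in[a,b]$ exists up to time $b$ and satisfies

$$C^{-1}\|\tilde x(a')-x(a')\|\le\|\tilde x(b)-x(b)\|\le C\|\tilde x(a')-x(a')\|. \tag{2}$$

The following lemma is our form of Bony's argument.

**Lemma 1.** *Let $F$ be regular, and let $\Omega\subseteq\mathcal A$ with $\Omega$ open and $\mathcal A$ closed. Suppose that at every $(t,y)\in\mathcal A\setminus\Omega$:*

*(i) if $t\notin\mathcal J$, there is a $\mathcal C^1$ function $V$ on $[t_0,t]\times\mathbb R^n$, nonpositive at points of $\mathcal A$, such that $V=0$, $\nabla V\ne0$ and $\dot V\le0$ at $(t,y)$;*

*(ii) $(t,y)$ is a limit of points $(t_k,y_k)\in\Omega$ with $t_k\ge t$.*

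*Then $\mathcal A$ is forward invariant for $\dot x=F(t,x)$.*

**PROOF.** Let $(a,x(a))\in\mathcal A$ and let $(a,b]$ avoid $\mathcal J$. It suffices to show $(b,x(b))\in\mathcal A$, since closedness then carries the conclusion to the next time in $\mathcal J$.

First suppose $(a,x(a))\in\Omega$. Let $L$ strictly exceed a Lipschitz constant of $F(\tau,\cdot)$ on the unit balls about $x(\tau)$, $\tau\in[a,b]$. Consider the compact tube of points

$$\big(\tau,\;x(\tau)+\rho(\tau)\nu\big),\qquad \tau\in[a,b],\quad\|\nu\|\le1,\quad\rho(\tau)=\epsilon e^{-L(\tau-a)},$$

with $\epsilon\in(0,1]$ so small that its initial ball lies in $\Omega$.

If the tube is not contained in $\Omega$, it has an earliest point $(t,y)\notin\Omega$, where $t>a$ and $y=x(t)+\rho(t)\nu_0$. Up to time $t$ the tube lies in the closed set $\mathcal A$. Take $V$ from (i). Then $V(\tau,x(\tau)+\rho(\tau)\nu)$, for $\tau\in[a,t]$ and $\|\nu\|\le1$, is largest at $(t,\nu_0)$. Maximality in $\nu$ gives $\nabla V\nu_0=\|\nabla V\|$, with derivatives evaluated at $(t,y)$. Maximality in $\tau$, followed by $\dot V(t,y)\le0$, gives

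$$\begin{aligned}
0&\le\partial_tV+\nabla V\big(F(t,x(t))-L\rho(t)\nu_0\big)\\
&\le\nabla V\big(F(t,x(t))-F(t,y)\big)-L\rho(t)\|\nabla V\|<0 .
\end{aligned}$$

This contradiction shows $(b,x(b))\in\Omega$.

If instead $(a,x(a))\notin\Omega$, start solutions from the points in (ii). For large $k$ they lie in $\Omega$ at time $b$ by the first case, and they converge there to $x(b)$ by (2). Hence $(b,x(b))\in\mathcal A$. ∎

## 3 Control Barrier Functions for Input Constraints

We treat the two explicit barriers first and the main theorem second. The two subsections are independent.

### 3.1 Constant and Variable Control Authority

Following [1], suppose in this subsection that $\nabla h\ne0$ and that the upper bound

$$v=\partial_th+\nabla h\,f+\|\nabla h\|\,w_{x,\max}\;\ge\;\dot h$$

is $\mathcal C^1$. Let $\Phi:\mathbb R\to\mathbb R$ be a $\mathcal C^1$ bijection with $\phi=\Phi'<0$ (the proof in [1] also divides by $\phi$). Define $H$ by

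$$\Phi(H)=\Phi(h)-\tfrac12v|v| . \tag{3}$$

This is the barrier of [1, Thm. 10], and $\Phi(\lambda)=-a_{\max}\lambda$ gives that of [1, Thm. 9]. Let $\boldsymbol\mu_{\rm rcbf}(t,x)$ be the set of $u\in\mathcal U$ for which $\dot H\le\alpha(-H)$ under all allowable disturbances. Then $H$ is an RCBF on a set if $\boldsymbol\mu_{\rm rcbf}$ is nonempty there.

**Theorem 2.** *Let $\alpha\in\mathcal K$. Suppose that at each point of $\mathcal T$ some $u\in\mathcal U$ gives $\dot v\le\phi(h)$ for all allowable disturbances. Then $H$ in (3) is an RCBF on $\mathcal T_H^{\rm res}$. If also $\nabla H\ne0$ wherever $H=0>h$, then every regular control law with values in $\boldsymbol\mu_{\rm rcbf}$ on $\mathcal T_H^{\rm res}$ renders $\mathcal T_H^{\rm res}$ forward invariant.*

**PROOF.** The assumed input gives

$$\phi(H)\dot H=\phi(h)\dot h-|v|\dot v\ge\phi(h)(v-|v|)\ge0,$$

so $\dot H\le0\le\alpha(-H)$ on $\mathcal T_H^{\rm res}$.

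Next, the $\mathcal C^1$ function $G=\Phi(0)-\Phi(h)+\frac12\max\{v,0\}^2$ has the sign of $\max\{h,H\}$, so $\mathcal T_H^{\rm res}=\{G\le0\}$. At a zero of $G$, its differential is $-\phi(0)$ times that of $H$ if $v>0$, and $-\phi(0)$ times that of $h$ if $v\le0$. In the first case $H=0>h$ and $\dot H\le0$. In the second case $\dot h\le v\le0$. Thus $\nabla G\ne0$ and $\dot G\le0$ in both cases. Apply Lemma 1 with $\Omega=\{G<0\}$ and $V=G$, obtaining (ii) by a small step against $\nabla G$. ∎

The condition on $\nabla H$ is automatic if $\nabla v\,g$ never vanishes, because $\phi(H)\nabla H\,g=-|v|\nabla v\,g$.

### 3.2 General Case Control Authority

Let $u^*$ be a regular control law, the evading maneuver. Let $\chi(\beta,t,x)$ be the state at time $t+\beta$ of the solution of $\dot y=f+gu^*$ starting from $(t,x)$. Define

$$H(t,x)=\sup_{\beta\ge0}h\big(t+\beta,\chi(\beta,t,x)\big), \tag{4}$$

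and let $\mathcal B(t,x)$ be the set of maximizers. Since $H\ge h$, we have $\mathcal T_H=\mathcal T_H^{\rm res}\subseteq\mathcal T$. The following assumption is taken from [1].

**Assumption 3.** *We have $w_x\equiv0$ and $\chi\in\mathcal C^1$. At each point of $\mathcal T$, the set $\mathcal B$ is nonempty and has at most one nonzero element, denoted $\beta^*$.*

With $\Theta=\partial\chi/\partial x$, put

$$q(\beta,t,x)=\nabla h\big(t+\beta,\chi(\beta,t,x)\big)\,\Theta(\beta,t,x)\,g(t,x).$$

As in [1], let $\boldsymbol\mu_{\rm rcbf}(t,x)=\mathcal U$ if $\mathcal B(t,x)=\{0\}$. Otherwise let it consist of the $u\in\mathcal U$ with

$$q(\beta^*,t,x)\big(u-u^*(t,x)\big)+\|q(\beta^*,t,x)\|\,w_{u,\max}\le\alpha(-H(t,x)). \tag{5}$$

The three conditions mentioned in the introduction are:

- **(A)** $u^*(t,x)+w\in\mathcal U$ whenever $\|w\|\le w_{u,\max}$.
- **(B)** The elements of $\mathcal B$ are bounded on compact subsets of $\mathcal T$.
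- **(C)** $\nabla h\ne0$ wherever $h=0$.

The feasibility proof in [1] uses (A), although the printed assumption provides it only for $w$ parallel to $u^*$. Local boundedness of the maximizers is asserted in the proof that $H$ is absolutely continuous. A global form of (C) is assumed in [1, Sec. 3.1] and not restated. We now prove the main theorem.

**Theorem 4.** *Let Assumption 3 hold, and let $\alpha\in\mathcal K$ be arbitrary.*

1. *Under (A), the set $\boldsymbol\mu_{\rm rcbf}$ is nonempty throughout $\mathcal T_H$.*
2. *Under (B) and (C), every regular control law with values in $\boldsymbol\mu_{\rm rcbf}$ on $\mathcal T_H$, or merely on $\{H=0\}$, renders $\mathcal T_H$ forward invariant.*

**PROOF.** For part 1, write $q=q(\beta^*,t,x)$. Take $u=u^*$ if $\mathcal B=\{0\}$ or $q=0$. Otherwise take $u=u^*-w_{u,\max}\,q^{\mathsf T}/\|q\|$, which makes the left side of (5) zero. Both inputs lie in $\mathcal U$ by (A).

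For part 2, fix a disturbance and index the predictions by their absolute time $s$:

$$V_s(t,x)=h\big(s,\chi(s-t,t,x)\big),\qquad H(t,x)=\sup_{s\ge t}V_s(t,x).$$

Each $V_s$ is $\mathcal C^1$ and constant along the maneuver. Hence $\partial_tV_s+\nabla V_s(f+gu^*)=0$ for $t\notin\mathcal J$, including at $t=s$ by continuity. In closed loop, therefore,

$$\dot V_s=q(s-t,t,x)\,(u+w_u-u^*). \tag{6}$$

The matrix $\Theta$ is invertible by the lower bound in (2). By (C), it follows that $\nabla V_s=\nabla h\,\Theta\ne0$ wherever $V_s=0$.

We apply Lemma 1 with $\mathcal A=\mathcal T_H$ and $\Omega=\{H<0\}$. The first set is closed because (4) is a supremum of continuous functions. By (B), near any point with $h<0$ this supremum may be restricted to a fixed interval $[0,\bar\beta]$. Thus $H$ is continuous there, and $\Omega$ is open. Now let $H(t,y)=0$.

*Condition (i).* Choose any $\beta\in\mathcal B(t,y)$ and take $V=V_{t+\beta}$. Then $V\le H$ and $V(t,y)=0$, so $\nabla V(t,y)\ne0$. If $\beta=0$, then $q=\nabla h\,g=0$ and (6) vanishes. If $\beta=\beta^*$, then (5) and (6) give $\dot V(t,y)\le\alpha(0)=0$.

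*Condition (ii).* Along the maneuver from $(t,y)$, Assumption 3 gives $h<0$ at all times after $t$, except possibly at one time $s^*$. Take a point $(t',z)$ on this trajectory with $t'>t$ arbitrarily close to $t$. If there is no $s^*$, then $H(t',z)<0$, since the supremum is attained.

Otherwise take $t'<s^*$ and put $d=\nabla V_{s^*}(t',z)^{\mathsf T}\ne0$. For $s$ in an open interval about $s^*$, we have $\nabla V_s(t',\cdot)\,d>0$ on a fixed neighborhood of $z$. For these $s$ and small $\delta>0$,

$$V_s(t',z-\delta d)<V_s(t',z)\le0 .$$

The remaining $s\in[t',t'+\bar\beta]$ form a compact set on which $V_s(t',z)<0$, and this persists for small $\delta$. Hence $(t',z-\delta d)\in\Omega$ for all small $\delta>0$, which proves (ii). ∎

The proof covers initial states on the boundary, two simultaneous maximizers, and non-Lipschitz $\alpha$. Identity (6) replaces the three derivative lemmas of [1], and Lemma 1 replaces its comparison lemma. The next two remarks show that less is needed for initial states with $H<0$.

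**Remark 5.** The limit on the number of maximizers was needed only for (ii). Drop it, keeping (B), (C) and the rest of Assumption 3. At each point with $H=0$, require (5) for any one $\beta\in\mathcal B$. The first case of Lemma 1 still preserves $H<0$ between times of $\mathcal J$. At such a time the limiting ball lies in $\mathcal T_H$, and $H=0$ at its center would force $\nabla V_s=0$ for a maximizing $s$. Thus trajectories starting with $H<0$ stay safe with any number of maximizers.

**Remark 6.** Condition (C) is unnecessary if $H<0$ initially, $\alpha$ is locally Lipschitz, and $u\in\boldsymbol\mu_{\rm rcbf}$ on all of $\mathcal T_H$. Take $\rho$ as in Lemma 1, with $\epsilon<-H(a,x(a))$ and $\alpha(\lambda)<L\lambda$ on $(0,\epsilon]$. At a first time with $H=-\rho$ before the next time of $\mathcal J$, a maximizing $s$ would give $L\rho\le\dot V_s\le\alpha(\rho)$, which is impossible. Lower semicontinuity carries $H\le-\rho<0$ to that next time, and the argument restarts.

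## 4 Counterexamples and Discussion

Each of Examples 7–9 satisfies the printed hypotheses of the main theorem and two of (A)–(C). In each, a conclusion fails for every $\alpha\in\mathcal K$.

**Example 7 (without (A)).** Let $\dot p=z$ and $\dot z=u+w_u$ in $\mathbb R^2$, with

$$h=p_1,\qquad\mathcal U=[-2,2]^2,\qquad w_{u,\max}=\sqrt2,\qquad u^*\equiv(-1,-1).$$

The printed margin condition is $(1+\lambda)u^*\in\mathcal U$ for $|\lambda|\le1$, which holds. The prediction $p_1+\beta z_1-\beta^2/2$ has the unique maximizer $\max\{z_1,0\}$. At $p_1=-\frac12$, $z_1=1$, we have $H=0$ and $q=(1,0)$. Then (5) requires $u_1\le-1-\sqrt2$, so $\boldsymbol\mu_{\rm rcbf}$ is empty.

The next two examples use the undisturbed system

$$\dot p=\tanh z,\qquad\dot z=u-1,\qquad\mathcal U=[0,2],\qquad u^*\equiv1 .$$

With $c=\tanh z$, the predicted position is $p+c\beta$.

**Example 8 (without (B)).** Let $t_0=2$ and $h=\tanh p+1/t$, so $\nabla h$ never vanishes. If $c\le0$, the predicted value of $h$ strictly decreases and $\mathcal B=\{0\}$.

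If $c>0$, the prediction tends to 1 from above, so its maximum is attained and exceeds 1. Its derivative has the sign of $\sqrt c\,(t+\beta)-\cosh(p+c\beta)$, which is strictly concave in $\beta$. There is therefore at most one nonzero maximizer, and Assumption 3 holds.

It follows that $\mathcal T_H=\{h\le0,\ z\le0\}$ and $\boldsymbol\mu_{\rm rcbf}=\mathcal U$ there. Yet from $(p,z)=(-1,0)$, the input $u\equiv2$ sends $p\to\infty$ and violates the constraint.

**Example 9 (without (C)).** Let $t_0=-1$ and $h=p^2-t^2$. The prediction $(p+c\beta)^2-(t+\beta)^2$ is a strictly concave quadratic. Its maximizer is unique and continuous in $(t,x)$.

For $t<0$, evaluating at $\beta=-t$ shows that $H\le0$ forces $p=ct$. Then $\beta^*=-t$, the predicted position is 0, and $q=0$. For $t\ge0$ and $h\le0$, the initial slope is $2(pc-t)\le0$, so $\mathcal B=\{0\}$. Thus $\boldsymbol\mu_{\rm rcbf}=\mathcal U$ on $\mathcal T_H$. From $(p,z)=(0,0)$, where $H=0$, the input $u\equiv2$ gives $p(0)>0$ and violates the constraint.

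Vanishing gradients are a known obstruction for barrier conditions [7,11]. The last example shows that they also affect the explicit barriers, even when $\nabla h\ne0$.

**Example 10 (Theorem 2 without $\nabla H\ne0$).** Let $t_0=-2$. Put $k(t)=1/t$ for $t\le-1$ and $k(t)=-2-t$ afterward. Let $\dot\ell+k\ell=-\frac12$ with $\ell(-2)=\frac12$, so that $\ell=-t/4$ for $t\le-1$. Consider the undisturbed system

$$\dot p=v=kp+\ell+z^2,\qquad\dot z=u\in[-1,1],$$

with $h=p$ and $\Phi(\lambda)=-\lambda/2$. Then $H=p+v|v|$ and

$$\dot v=(\dot k+k^2)p+kz^2-\tfrac12+2zu .$$

Since $k<0$ and $\dot k+k^2\ge0$, the input $u=0$ gives $\dot v\le-\frac12$ on $\mathcal T$.

For $t\le-1$ and $p\le0$, the arithmetic–geometric mean inequality gives $v\ge\sqrt{-p}+z^2$. At these times $\mathcal T_H^{\rm res}$ contains only the state $(-t^2/4,0)$, where $\dot H=0$ for every $u$. The law equal to 1 for $t\le-1$ and to 0 afterward therefore satisfies the RCBF condition. Its trajectory leaves $\mathcal T_H^{\rm res}$ immediately.

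## 5 Conclusions

Under conditions (A)–(C), none of which can be omitted, the main theorem of [1] follows from one flow identity and one first-contact argument. The same argument covers the two explicit barriers when their gradients are nonzero on the boundary. For initial states with $H<0$, it also removes the limit on the number of maximizers. As in [1], regularity of the control law is a hypothesis, and we have not addressed when an optimization-based controller has this regularity.
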